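# Predicting Limited-Trust Diffusion over Social Networks Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one can predict which of two alternatives prevails when the players of a network coordination game show limited trust. We first consider the diffusion model of Leon, Etesami and Nagi, with any fixed rational parameters for which the trust limit is positive and binding. Given a graph and the initial adopters, it is PSPACE-complete to decide whether the superior alternative dominates with probability close to one or close to zero. The median time to consensus is PSPACE-hard to approximate within a factor $2^{n^{1/5}}$. Both statements hold for $n$ identical players on undirected regular graphs of degree $\Theta(n^{1/3})$. We then consider best-response dynamics with uniform mistakes when only some players are trustworthy. If the trustworthy players' adoption threshold is below one half and the selfish players' is above it, deciding which alternative has the majority in the stochastically stable states is PSPACE-complete on graphs of unrestricted degree. This holds even if the trustworthy share is arbitrarily small. The proofs use a monotone Markov chain whose stationary distribution evaluates a quantified Boolean formula.

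## I. Introduction

Suppose that a firm knows a social network completely. It knows who uses its product, who uses the competing one, and how every consumer revises her choice. Can it work out which product will take the market?

Leon, Etesami and Nagi [1] study this question for consumers with *limited trust* [2], who accept a bounded personal loss when this raises social welfare. They single out two quantities, the probability that the superior alternative dominates and the time to equilibrium. They estimate both with a mean-field Markov chain, which has a closed form on regular graphs and agrees well with simulations on random networks. They close by asking for high-probability bounds on the convergence time, and for the behavior of the diffusion when only a portion of the players is trustworthy.

One might expect efficient general answers. There are two alternatives, the graph is undirected, and players revise one at a time in random order. The process is monotone: additional adopters can only help. Without mistakes it stops after $O(n^2)$ switches [3]. We show that prediction is nevertheless as hard as any problem solvable in polynomial space. Our contributions are as follows:

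- For every fixed rational choice of parameters with a binding trust limit, approximating the probability of domination from a given initial state is PSPACE-complete, even on regular graphs. The median time to consensus is PSPACE-hard to approximate (Theorem 1).
- Under the classical uniform-mistake dynamics, stochastic stability is PSPACE-complete in a mixed population whose two thresholds lie strictly on opposite sides of $1/2$ (Theorem 2).
- Quantified formulas can be evaluated by the stationary distribution of a monotone system of bits whose transition probabilities are known only up to large factors (Lemma 1).

These are worst-case results, and the degrees of our graphs grow with their size.

The construction does not simulate a machine step by step. For an existential quantifier, the network occasionally tries a value of the variable, remembers a success, and forgets it slowly. Exchanging the two alternatives gives a universal quantifier. Each quantifier runs on a slower time scale than those inside it. A binding trust limit makes this possible because it creates a jump in a player's log-odds of adoption. Near the jump, the probability of a mistake depends on the neighbors' choices only through a lower-order factor. One group of players can then control another without being controlled in return, although all edges are undirected.

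### A. Related Work

Stochastic stability in coordination games was developed by Kandori, Mailath and Rob [4] and Young [5], and on networks by Ellison [6] and Blume [7]. With identical players and uniform mistakes, Pęski [8] showed that the risk-dominant convention is stochastically stable on every network. Under logit choice with a common sensitivity, the stochastically stable states maximize a potential [7]. Even with heterogeneous thresholds, a maximizer can be found by a minimum cut [9]. Theorem 2 shows that this tractability is lost under uniform mistakes. Bounds on the speed of logit diffusion appear in [10], [11].

Several optimization problems about diffusion are NP-hard, including seed selection [12] and finding a welfare-optimal equilibrium of a network coordination game [13]. The closest results to ours are three PSPACE-hardness theorems. Chistikov, Lisowski, Paterson and Turrini [14] treat noiseless synchronous majority dynamics on directed graphs. Goles, Montealegre, Salo and Törmä [15] treat undirected graphs with a prescribed block-sequential schedule. Ibsen-Jensen, Chatterjee and Nowak [16] treat fixation in evolutionary games with separate interaction and replacement graphs. Our setting offers no directed edges, no schedule and no second graph. To our knowledge, PSPACE-hardness was not known for either model considered here.

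Some ingredients are borrowed. Encoding a variable by two bits, supplying both constants, and forcing consensus through a fuse all appear in [14]. Our cliques have staircase thresholds as in Granovetter [17]. Hierarchies of time scales are central to Freidlin–Wentzell theory [18]. Bergin and Lipman [19] showed that state-dependent mistake rates can change the selected equilibrium. Here such rates are produced by the graph.

### B. Organization and Notation

Section II defines the models and Section III states the results. Section IV evaluates formulas with an abstract Markov chain, and Section V realizes that chain on an undirected graph. Sections VI and VII prove the two theorems, and Section VIII concludes. Two routine arguments are given in the appendices.

**Notation:** We identify $A$ with $1$ and $B$ with $0$, and write $\bar s=1-s$ and $\sigma(x)=1/(1+\exp(-x))$. Given a parameter $K\ge3$, the relation $f\lesssim g$ means $f\le K^Cg$ for an absolute constant $C$.

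## II. Preliminaries

### A. Coordination Game and Limited Trust

The players are the $n$ vertices of a simple undirected graph without isolated vertices. On each edge, a player receives $a$ if both play $A$, and $b$ if both play $B$. She receives $c$ for playing $A$ against $B$, and $d$ for playing $B$ against $A$. We assume $a>d$, $b>c$ and $a>b$. Put

$$S=a+b-c-d,\qquad q_u=\frac{b-c}{S},\qquad q_w=\frac{2b-c-d}{2S}.$$

Then $0<q_u<1$, $q_w<1/2$ and $q_u-q_w=(d-c)/(2S)$. Unlike [1], we do not truncate $q_w$ at zero.

Consider a player with $D$ neighbors, $k_A$ of whom play $A$. Choosing $A$ instead of $B$ changes her utility and the social welfare by

$$G_u=S(k_A-q_uD),\qquad G_w=2S(k_A-q_wD).$$

With normalized trust limit $\delta'>0$, she is willing to lose at most $\delta'D$. Her adoption threshold [1] is

$$q^*=\min\{\max\{0,\ q_w,\ q_u-\delta'/S\},\ q_u+\delta'/S\}.$$

We call the trust limit *binding* if $0<2\delta'<|d-c|$ and $q^*>0$. In that case $q^*=q_u\pm\delta'/S$ lies strictly between $q_u$ and $q_w$, and $0<q^*<1$.

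### B. Two Diffusion Models

In both models, one uniformly random player revises at each step.

**LTE diffusion model [1].** If an alternative maximizes both her utility and social welfare, she takes it. Otherwise she takes $A$ with probability $\sigma(\beta'G_w)$ if $|G_u|\le\delta'D$, and with probability $\sigma(\beta G_u)$ if $|G_u|>\delta'D$. Here $\beta,\beta'>0$.

Let $T_A$ and $T_B$ be the hitting times of the all-$A$ and all-$B$ states. The *probability of domination* is $\Pr(T_A<T_B)$, and the *time to consensus* is $\min\{T_A,T_B\}$.

**Mixed threshold model.** Each player is either selfish, with threshold $q=q_u$, or trustworthy, with threshold $q=q^*$. She intends to play $A$ if $k_A\ge qD$, and $B$ otherwise. She takes the other action with probability $\eta\in(0,1/2)$.

This chain has a unique stationary distribution $\pi_\eta$. A state $x$ is *stochastically stable* if $\lim_{\eta\to0}\pi_\eta(x)>0$.

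### C. Standard Facts

We use two elementary facts. The first is *monotone coupling*. Suppose that two processes have adoption probabilities that are nondecreasing in the state, and that those of the first are at most those of the second. Using the same revising player and the same uniform random number then preserves the coordinatewise order.

The second is *balance*. For a chain $Q$ with stationary distribution $\pi$, call $\pi(x)Q(x,y)$ the flow from $x$ to $y$. The flow into any set equals the flow out of it.

We reduce from the PSPACE-complete problem [20] of evaluating

$$F=\mathsf Q_m\xi_m\cdots\mathsf Q_1\xi_1\ \varphi(\xi_1,\dots,\xi_m),$$

where $\varphi$ is a 3-CNF formula, $\mathsf Q_k=\exists$ for odd $k$, and $\mathsf Q_k=\forall$ for even $k$. We identify $F$ with its truth value.

## III. Complexity of Diffusion under Limited Trust

**Theorem 1.** *Fix rational $a,b,c,d,\beta,\beta',\delta'$ for which the trust limit is binding. From $F$ one can construct in polynomial time a regular graph with $n$ players and degree $\Theta(n^{1/3})$, an initial state, and an integer $t$ in binary, such that the LTE diffusion model satisfies the following with probability at least $1-2^{-n^{1/4}}$:*

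1. *if $F$ is true, then $T_A<T_B$ and $T_A\le t$;*
2. *if $F$ is false, then $2^{n^{1/4}}t\le T_B<T_A$.*

*Distinguishing a probability of domination of at least $2/3$ from one of at most $1/3$ is PSPACE-complete. Approximating the median time to consensus within a factor $2^{n^{1/5}}$ is PSPACE-hard.*

**Theorem 2.** *Fix rational payoffs and a rational trust limit with $q^*<1/2<q_u$, and fix $\zeta\in(0,1/2)$. From $F$ one can construct in polynomial time an instance of the mixed threshold model, with at most $\zeta n$ trustworthy players, such that in every stochastically stable state:*

1. *if $F$ is true, at least $(1-\zeta)n$ players play $A$;*
2. *if $F$ is false, at least $(1-\zeta)n$ players play $B$.*

*Deciding whether $A$ has a majority in every stochastically stable state is PSPACE-complete.*

The next statement, which is essentially due to Pęski [8], explains the hypothesis of Theorem 2.

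**Proposition 1.** *In the mixed threshold model on any graph, all-$A$ is stochastically stable if both thresholds are at most $1/2$. All-$B$ is stochastically stable if both exceed $1/2$.*

Since $q_u\le1/2$ implies $q^*\le1/2$, the only case left open is $q^*=1/2<q_u$.

**Example 1.** The simulations in [1] use $(a,b,c,d)=(8,4,2,7)$ and $(8,4,2,5)$. Theorem 1 covers the first matrix for rational $\delta'\in(0,2)$, and the second for rational $\delta'\in(0,3/2)$. Theorem 2 covers the first matrix for rational $\delta'>1/2$.

## IV. Markov Chain Evaluation of Quantified Formulas

### A. The Program

For each $k\in\{1,\dots,m\}$ we introduce three bits, which form *level* $k$. The *literal bits* $\ell_k$ and $\ell_k'$ represent $\xi_k$ and $\neg\xi_k$. The third bit $z_k$ is the *record*. Replacing the literals in $\varphi$ by their bits gives a monotone formula, which we denote by $z_0$.

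Each move $j\to s$ of a bit $j$ to a value $s$ has an *exponent* and a *guard*. A guard is a list of clauses, each consisting of at most three other bits. It *holds* if every clause contains a bit equal to $s$. An empty guard always holds.

Put $M=m+1$ and $g_k=2M(k+2)$. Let $s=1$ for odd $k$ and $s=0$ for even $k$. The moves of level $k$ are:

| Move | Exponent | Guard |
|---|---|---|
| $\ell_k\to s$, $\ \ell'_k\to s$ | $g_k+M$ | empty |
| $\ell_k\to\bar s$, $\ \ell'_k\to\bar s$ | $g_k$ | empty |
| $z_k\to s$ | $g_k$ | $\{\ell_k,\ell'_k\}$ and $\{z_{k-1}\}$ |
| $z_k\to\bar s$ | $g_k+2M-k$ | empty |

For $k=1$, the clause $\{z_0\}$ stands for all the clauses of the formula $z_0$. The exponents of level $k$ lie in $[g_k,g_{k+1})$, and all are at least $6M$.

**Definition 1.** Consider a finite Markov chain whose states are labeled with values of these bits. It *implements the program with parameters $(\varepsilon,K)$* if the following hold for every state and every move $j\to s$ of exponent $e$ with $j$ currently equal to $\bar s$.

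- **(I1)** If the guard holds, the next step changes $j$ and no other bit with probability at least $\varepsilon^e/K$.
- **(I2)** The next step changes $j$ with probability at most $K\varepsilon^e$, and at most $K\varepsilon^{e+2M}$ if the guard fails.
- **(I3)** The next step changes both $j$ and some other bit with probability at most $K\varepsilon^{e+2M}$.

### B. Stationary Distribution

**Lemma 1.** *There is an absolute constant $C$ with the following property. If a chain implements the program with $K\ge3m$ and $\varepsilon\le K^{-C}$, then each of its stationary distributions satisfies $\pi(z_m\ne F)\le K^C\varepsilon$.*

*Proof.* For an assignment $\omega$ of all bits of levels above $k$, define $F_k(\omega)$ recursively. Let $F_0=z_0$. For $k\ge1$, let $F_k(\omega)$ be the maximum (for odd $k$) or the minimum (for even $k$) of $F_{k-1}$ over $(\ell_k,\ell_k')\in\{10,01\}$. These functions do not depend on the records, and $F_m=F$.

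With $s$ as in the table, we prove by induction on $k$ that whenever $\pi(\omega)>0$,

$$F_k(\omega)=s\quad\Longrightarrow\quad\pi(z_k=\bar s\mid\omega)\lesssim\varepsilon^{M-k},\tag{1}$$

$$F_k(\omega)=\bar s\quad\Longrightarrow\quad\pi(z_k=s\mid\omega)\lesssim\varepsilon.\tag{2}$$

For $k=0$ both probabilities are zero. We give the inductive step for odd $k$. The even case follows by exchanging $0$ and $1$.

Write
$$\gamma=\varepsilon^{g_k},\qquad\mu=\varepsilon^M,\qquad\rho=\gamma\mu\,\varepsilon^{M-k},$$
and note that $\gamma\mu^2\le\rho\varepsilon$. Let $\Sigma$ be the set of states that agree with $\omega$, and rescale $\pi$ so that $\pi(\Sigma)=1$. All events below are subsets of $\Sigma$. We denote the four values of $(\ell_k,\ell'_k)$ by $00,10,01,11$.

Leaving $\Sigma$ requires changing a bit of a higher level. By (I2), the flow out of $\Sigma$ is $\lesssim\varepsilon^{g_{k+1}}=\gamma\mu^2$. By balance, the same bound holds for the flow into $\Sigma$.

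*The literal bits.* Balance for $\{\ell_k=1\}$ gives $\gamma\,\pi(\ell_k=1)\lesssim\gamma\mu+\gamma\mu^2$, and similarly for $\ell'_k$. Hence

$$1-\pi(00)\lesssim\mu.\tag{3}$$

The flow into $11$ from $10$ and $01$ is $\lesssim\mu\cdot\gamma\mu$. From $00$ it is $\lesssim\gamma\mu^3$ by (I3), and from outside $\Sigma$ it is $\lesssim\gamma\mu^2$. The flow out of $11$ is at least $\gamma\pi(11)/K$. Hence

$$\pi(11)\lesssim\mu^2.\tag{4}$$

*Proof of (2).* Suppose $F_k(\omega)=0$. Then $F_{k-1}=0$ at both $10$ and $01$. Apply (1) at level $k-1$, for each value of $z_k$. Together with (3) and (4), this shows that the guard of $z_k\to1$ holds on a set of measure

$$\lesssim\mu\varepsilon^{M-k+1}+\mu^2\lesssim\mu\varepsilon^{M-k+1}.$$

The flow into $\{z_k=1\}$ comes from that set, from states where the guard fails, or from outside $\Sigma$. Balance therefore gives

$$\rho\,\pi(z_k=1)\lesssim\gamma\mu\varepsilon^{M-k+1}+\gamma\mu^2+\gamma\mu^2\lesssim\rho\varepsilon.$$

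*Proof of (1).* Suppose $F_k(\omega)=1$, say with $F_{k-1}=1$ at $10$. Let $Z=\{z_k=0\}$. The flow into $Z$ is $\lesssim\rho+\gamma\mu^2\lesssim\rho$. By (2) at level $k-1$, the guard of $z_k\to1$ holds on at least half of the measure of $Z\cap10$. Balance for $Z$ gives

$$\gamma\,\pi(Z\cap10)\lesssim\rho.$$

Leaving $Z\cap10$ requires changing a bit of level at least $k$. The flow out of this set is thus $\lesssim\gamma\pi(Z\cap10)\lesssim\rho$. By (I1), the flow into it is at least $\gamma\mu\,\pi(Z\cap00)/K$. It follows that $\pi(Z\cap00)\lesssim\varepsilon^{M-k}$, and (3) yields $\pi(Z)\lesssim\varepsilon^{M-k}$.

The powers of $K$ do not accumulate over the levels. The proof of (1) uses only that the previous bound (2) is at most $1/2$, which holds for large $C$. The proof of (2) uses only the previous bound (1). Taking $k=m$ proves the lemma. ∎

## V. Realization on an Undirected Threshold Network

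In this section each player has an *intended action*, which is $1$ exactly when her number of neighbors playing $1$ reaches her threshold. An *$s$-mistake* is a revision at which she takes $s$ while intending $\bar s$. We fix positive even integers $w_0,w_1$ and give each $s$-mistake the *cost* $1/w_s$.

Put
$$E=g_{m+2},\qquad H=E+2M+1,\qquad R=H\max\{w_0,w_1\},\qquad W=R+2.$$
A collection of mistakes of total cost less than $H$ has fewer than $R$ members.

For Theorem 1 only, we add two *output bits* $y_1$ and $y_0$. The move $y_1\to1$ has exponent $E$ and guard $\{z_m\}$. The move $y_0\to0$ has exponent $E+\frac12$ and an empty guard. The two reverse moves have exponent $E$ and empty guards.

### A. Cells and Reservoirs

Each bit $j$ is represented by a clique, called its *cell*. A cell has two *halves*, indexed by $s\in\{0,1\}$. Half $s$ is a list $v^s_1,\dots,v^s_h$ and governs the move $j\to s$. If that move has exponent $e$, put
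$$r=w_se,\qquad\Delta=2Mw_s.$$
These integers satisfy $3\Delta\le r$ and $r+\Delta<R$. Each member of the half has a *surplus* $f$. The list consists of the following parts, in this order.

1. A *base run* of $R$ members with surplus $r-1$.
2. For each clause of the guard, a *clause run* of $R$ members with surplus $r+\Delta-1$.
3. *Ports*, with surplus $1$.
4. At least $R$ *padding* members with surplus $0$, chosen so that the two halves have equal length.

Each member of a clause run is joined to $\Delta$ ports in half $s$ of each cell in that clause. We create enough ports that each is used only once. Half $s$ of the output cell $y_s$ has $W^2$ additional ports, reserved for Section VI.

The union of the cells is the *core*. Its size $N$ is polynomial in the length of $F$. We want its members to obey the rule

$$v^s_i\text{ intends }s\iff\text{at least }i+f\text{ of her core neighbors play }s.\tag{5}$$

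To arrange this, we use two further sets of players, the *reservoirs* $V_0$ and $V_1$. They are *intact* if every member of $V_s$ plays $s$, for both $s$. All core players will have the same degree $D$ and the same integer threshold $\theta$, with $N\le\theta\le D-N$.

For either half, (5) says that a player intends $1$ exactly when at least $\theta'$ core neighbors play $1$, for some $1\le\theta'\le N$. Give her $\theta-\theta'$ neighbors in $V_1$, and complete her degree with neighbors in $V_0$. Then (5) holds whenever the reservoirs are intact.

Let $\tau(v_i^s)$ be $i+f$ minus the number of her neighbors in other cells who play $s$. With intact reservoirs, she intends $s$ exactly when at least $\tau(v^s_i)$ other members of her own cell play $s$. A member of a clause run sees at most $3\Delta$ ports, and every member with positive surplus precedes the padding. Hence, whatever the other cells play,

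$$i\le\tau(v^s_i)\le h.\tag{6}$$

A state is *quiescent* if the reservoirs are intact and every cell is unanimous. Such a state assigns a value to every bit.

**Lemma 2.** *Suppose that the reservoirs are intact.*

*(a) In a unanimous cell, every member intends her current action.*

*(b) If between $1$ and $h$ members of a cell play $s$, one of them intends $\bar s$.*

*(c) Suppose that the state is quiescent, $j=\bar s$, and the guard of $j\to s$ holds. Then the members of cell $j$ can be turned to $s$ one at a time by $2h$ revisions, exactly $r$ of which are mistakes.*

*Proof.* Part (a) follows from $1\le\tau\le h\le2h-1$.

For (b), suppose that $k$ members play $s$. Any of them in half $\bar s$ sees $2h-k\ge h$ members playing $\bar s$, so she intends $\bar s$. If $v^s_i$ plays and intends $s$, then $i\le\tau(v_i^s)\le k-1$. Thus at most $k-1$ of the $k$ members intend $s$.

For (c), let $r$ members of half $\bar s$ take $s$. Each sees at least $2h-r\ge h$ members playing $\bar s$, so these are mistakes. Since the guard holds, $\tau(v^s_i)\le i+r-1$ for every $i$. Therefore $v_1^s,\dots,v^s_h$ can take $s$ in turn without a mistake. Part (b), applied to $\bar s$, converts the rest. ∎

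### B. Transitions between Quiescent States

A *round* starts in a quiescent state, lasts at least one step, and ends when the state is next quiescent.

Suppose that a cell starts a round at $\bar s$. It is *breached* when a member who is not in a run of half $s$ takes $s$ without making a mistake. In particular, until the breach, its ports take $s$ only by mistake.

A round is *cut off* as soon as the total cost of its mistakes reaches $H$. We may also designate one cell whose breach cuts off the round. We assume the following.

- **(A1)** Each reservoir player is adjacent to at most one cell.
- **(A2)** At every revision, an $s$-mistake has probability at most $\varepsilon^{1/w_s}\le1/2$. If the reservoirs are intact and the reviser is a core player intending $\bar s$, it has probability at least $\varepsilon^{1/w_s}/K_0$.
- **(A3)** Until the round ends or is cut off, all members of $V_s$ intend $s$, for both $s$.

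The graph may contain several disjoint copies of the core, with $N'$ core players in all. Then (A1) and the next lemma refer to the cells of any one copy.

**Lemma 3.** *Under (A1)–(A3), there is a $K\ge3m$ with $\log K=O(R(R+N')\log n+R\log K_0)$ such that every round has the following properties. Here $j$ is a cell that starts at $\bar s$, and $e$ is the exponent of $j\to s$.*

*(a) The expected length is at most $K$. For $0<e'\le H$, the cost reaches $e'$ with probability at most $K\varepsilon^{e'}$.*

*(b) If the guard holds and $j$ is not designated, the round ends with only $j$ changed with probability at least $\varepsilon^e/K$.*

*(c) Cell $j$ is breached with probability at most $K\varepsilon^e$, and at most $K\varepsilon^{e+2M}$ if the guard fails at the start. Both $j$ and another cell are breached with probability at most $K\varepsilon^{e+2M}$.*

*(d) If the round is not cut off, only breached cells change value.*

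*Proof.* (a) By (A3), fewer than $R$ reservoir players are out of place while the round continues. Let them revise, and then apply Lemma 2(b) repeatedly in each cell. This gives a mistake-free sequence of at most $L=R+N'$ revisions by the end of which the round is over. It has probability at least $(2n)^{-L}$. Hence, from any moment, the expected remaining length is at most $K_1=1+L(2n)^L$.

From any moment, the probability that the round contains a next mistake, and that this is an $s$-mistake, is therefore at most $K_1\varepsilon^{1/w_s}$. The cost first reaches $e'$ after at most $R$ mistakes, and there are at most $2^R$ possible sequences of their types. Each sequence has probability at most $K_1^R\varepsilon^{e'}$. So it suffices that $K\ge(2K_1)^R$.

(b) The sequence in Lemma 2(c) has cost $e<H$ and probability at least $(2n)^{-N}K_0^{-R}\varepsilon^e$.

(c) Charge each mistake to the cell containing the reviser. If she is a reservoir player, charge it to the cell adjacent to her, if there is one. By (A1), no mistake is charged twice. Suppose that $j$ is breached, and let $\alpha<R$ be the number of $s$-mistakes charged to $j$ before the breach.

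Take a run of half $s$, with first index $i_0$ and surplus $f$. Let $v$ be the first member of the cell, other than $v^s_1,\dots,v^s_{i_0-1}$, to take $s$ without a mistake. This happens no later than the breach. At that moment, count the other members of the cell who play $s$, together with the neighbors of $v$ in $V_{\bar s}$ who play $s$. By the choice of $v$ and by (A3), this count is at most $i_0-1+\alpha$.

If $v$ came after the run in half $s$, then by (6) she would need a count of at least $i_0+R$. If she were in half $\bar s$, she would need at least $2h-\tau(v)\ge h\ge i_0+R$. Both are impossible, so $v$ belongs to the run. Consequently

$$\alpha\ge f+1-\#\{\text{ports of other cells adjacent to }v\text{ that play }s\}.\tag{7}$$

For the base run, (7) gives $\alpha\ge r$. Thus the mistakes charged to a breached cell cost at least its exponent. A second breached cell adds at least $6M$.

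Now suppose that a clause of the guard fails at the start, so that all its cells start at $\bar s$. Let $\alpha'$ be the number of $s$-mistakes charged to those cells before the breach of $j$. If $\alpha'\ge\Delta$, then $\alpha+\alpha'\ge r+\Delta$. If $\alpha'<\Delta$, none of those cells has been breached, since that takes at least $3\Delta$ such mistakes. At most $\alpha'$ of their ports then play $s$, and (7) for the clause run again gives $\alpha+\alpha'\ge r+\Delta$. In both cases the cost is at least $e+2M$. All three bounds now follow from (a).

(d) A cell has at least $R$ padding members, and fewer than $R$ mistakes occur. ∎

## VI. Probability of Domination and Time to Consensus

This section proves the hardness statements of Theorem 1.

### A. Mistakes under a Binding Trust Limit

**Lemma 4.** *Fix parameters as in Theorem 1. There are positive rationals $\kappa_0,\kappa_1$ such that, for every degree $D$, some integer $\theta$ with $|\theta-q^*D|\le1$ has the following properties. Mistakes are defined relative to the threshold $\theta$.*

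*(a) The probability of taking $A$ is nondecreasing in $k_A$.*

*(b) An $s$-mistake has probability at most $\exp(-\kappa_sD)$.*

*(c) If $|k_A-\theta|\le N$ and $D/N$ is sufficiently large, a player intending $\bar s$ takes $s$ with probability at least $\exp(-\kappa_sD-O(N))$.*

*Proof.* Suppose $d>c$, so that $q_w<q^*<q_u$. The probability of taking $A$ is

$$\begin{cases}0,&k_A\le q_wD,\\ \sigma(\beta G_u)<1/2,&q_wD<k_A<q^*D,\\ \sigma(\beta'G_w)>1/2,&q^*D\le k_A<q_uD,\\ 1,&k_A\ge q_uD.\end{cases}$$

At $k_A=q^*D$ we have $G_u=-\delta'D$ and $G_w=(d-c-2\delta')D$. Take $\theta=\lceil q^*D\rceil$, $\kappa_1=\beta\delta'$ and $\kappa_0=\beta'(d-c-2\delta')$. The claims follow from $\exp(x)/2\le\sigma(x)\le\exp(x)$ for $x\le0$.

If $c>d$, then $q_u<q^*<q_w$. The two middle expressions become $\sigma(\beta'G_w)<1/2$ on $(q_uD,q^*D]$ and $\sigma(\beta G_u)>1/2$ on $(q^*D,q_wD)$. Take $\theta=\lfloor q^*D\rfloor+1$, $\kappa_1=\beta'(c-d-2\delta')$ and $\kappa_0=\beta\delta'$. ∎

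Choose positive even integers with $w_0\kappa_0=w_1\kappa_1=:\kappa$, and put $\varepsilon=\exp(-\kappa D)$. With intact reservoirs, a core player has $|k_A-\theta|\le N$. So (A2) holds on a $D$-regular graph with $K_0=\exp(O(N))$.

### B. The Regular Graph

Take one core, including the output cells. Let $D=C_0N^5$ for a large even constant $C_0$, and put
$$\nu_0=\theta-W,\qquad\nu_1=D-\theta+1-W.$$
A player of degree $D$ intends $\bar s$ exactly when at least $\nu_s+W$ of her neighbors play $\bar s$. We build the reservoirs as follows.

1. Take $D^2$ disjoint complete bipartite graphs, each with $\nu_1$ players in $V_0$ and $\nu_0$ players in $V_1$. Each member of $V_s$ then has $\nu_s$ neighbors in $V_{\bar s}$.
2. Order each $V_s$. Join each of its first $W$ members to her own $W$ reserved ports of the cell $y_{\bar s}$. Join each later member to her $W$ predecessors.
3. Supply the remaining core–reservoir edges required in Section V-A, using a different later member of the reservoir for each edge.
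4. Raise all reservoir degrees to $D$, using edges inside the reservoirs and at most one further edge between them (Appendix A).

The graph is $D$-regular, satisfies (A1), and has $n=\Theta(D^3)$ players. Since $R\le N$, the constant of Lemma 3 has $\log K=O(N^2\log D)=o(D)$. In particular, $\varepsilon$ is small enough for Lemma 1.

The initial state $x_0$ is the quiescent state with $y_0=1$ and all other bits equal to $0$. Let $X$ denote the diffusion from $x_0$.

### C. Proof of Theorem 1

For $s\in\{0,1\}$, let $X^s$ be the process in which the members of $V_{\bar s}$ are frozen: they always intend and take $\bar s$. By Lemma 4(a), we can couple the three processes so that

$$X^1\le X\le X^0.\tag{8}$$

In $X^s$ we designate the cell $y_{\bar s}$, and we consider rounds that start with $y_{\bar s}=s$.

Condition (A3) holds for these rounds by induction over their steps. Indeed, consider the neighbors of a member of $V_s$ who play $\bar s$, apart from the $\nu_s$ neighbors of step 1. Those in $V_s$ or among the reserved ports have each made a mistake, so there are at most $R-1$ of them. Steps 3 and 4 contribute at most one further neighbor each outside $V_s$. The total is at most $R+1<W$, so she intends $s$.

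*The correct output changes first.* Let $\Omega$ be the set of quiescent states with $y_1=0$ and $y_0=1$. A round of $X^s$ from $\Omega$ has three possible outcomes. It returns to $\Omega$, or it ends with $y_s=s$ (a *success*), or it is cut off (a *failure*).

Define a chain on $\Omega$ that takes one round per step and restarts at $x_0$ after a success or a failure. By Lemma 3, a restart has probability $\lesssim\varepsilon^E$ from every state. This probability is positive, because $y_0$ can always be breached. The chain therefore has a unique stationary distribution $\pi$.

Every exponent $e$ of levels $1,\dots,m$ satisfies $e+2M\le E$. So Lemma 3 shows that the chain implements the program, with $K$ enlarged by a constant factor. By Lemma 1,

$$\pi(z_m\ne F)\lesssim\varepsilon.$$

Let $\lambda_+$ and $\lambda_-$ be the probabilities of success and failure in one round, averaged over $\pi$. By the renewal–reward theorem, the first restart is a failure with probability $\lambda_-/(\lambda_++\lambda_-)$. It occurs after $1/(\lambda_++\lambda_-)$ rounds in expectation.

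Now take $s=F$. If $F$ is true, Lemma 3 gives
$$\lambda_+\gtrsim\varepsilon^E\pi(z_m=1)\gtrsim\varepsilon^E,\qquad\lambda_-\lesssim\varepsilon^{E+1/2}.$$
If $F$ is false, it gives
$$\lambda_+\gtrsim\varepsilon^{E+1/2},\qquad\lambda_-\lesssim\varepsilon^E\pi(z_m=1)+\varepsilon^{E+2M}\lesssim\varepsilon^{E+1}.$$
In both cases the first restart is a failure with probability $\lesssim\varepsilon^{1/2}$. Until that restart, most of $V_s$ plays $s$ in $X^s$. By (8), $X$ has not yet visited the all-$\bar s$ state.

*A success leads to consensus.* Let $x$ be the state of $X^s$ at the success, and run the unfrozen dynamics from $x$. At $x$, every player who plays $s$ intends $s$, by Lemma 2(a) and the count above. This remains true until a mistake occurs.

Moreover, until all play $s$, some player who plays $\bar s$ intends $s$. If $V_{\bar s}$ still contains a player at $\bar s$, the first such player has at least $\nu_{\bar s}+W$ neighbors at $s$, by steps 1 and 2. Otherwise every core player intends $s$, because $N\le\theta\le D-N$.

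The expected time until consensus on $s$ or a mistake is thus at most $n^2$. By Lemma 4(b), a mistake comes first with probability $\exp(-\Omega(D))$. By (8) and monotone coupling, every player at $s$ in this run is also at $s$ in $X$. So $X$ reaches all-$s$ before all-$\bar s$ with probability $1-\exp(-\Omega(D))$.

*Time bounds.* Let $t$ be an integer within a factor two of $\varepsilon^{-E-1/8}$. If $F$ is true, the expected number of steps before the first restart is $\lesssim\varepsilon^{-E}$. Markov's inequality and the preceding paragraph give $\Pr(T_A>t)=\exp(-\Omega(D))$.

For the lower bound, run $X^1$ without restarts, continuing even if $y_1$ changes. Whatever the value of $F$, each round is cut off with probability $\lesssim\varepsilon^{E+1/2}$. By (8), $X$ cannot reach all-$B$ before the first cut-off. Since $n^{1/4}=O(D^{3/4})$,

$$\Pr\big(T_B<2^{n^{1/4}}t\big)\lesssim2^{n^{1/4}}t\,\varepsilon^{E+1/2}=\exp(-\Omega(D)).$$

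For large $C_0$, the sum of all error probabilities is below $2^{-n^{1/4}}$. This proves statements 1 and 2, and hence both hardness claims. Membership in PSPACE is shown in Appendix B. ∎

## VII. Diffusion with a Portion of Trustworthy Players

### A. Proof of Theorem 2

Take $w_0=w_1=2$ and $\varepsilon=\eta^2$. Then (A2) holds with $K_0=1$. Build the core without output cells, and pad the cell of $z_m$ until it contains at least a fraction $1-\zeta/2$ of the core. All core players are selfish. Choose $D=O(N)$ so that $\theta=\lceil q_uD\rceil$ lies in $[N,D-N]$.

Let $J=C_0ND$ for a large constant $C_0$, and take $J^3$ copies of the core. Let $V_1$ be a clique of $J^2$ trustworthy players, and let $V_0$ be a clique of $J^2$ selfish players. For large $C_0$, the reservoirs together contain at most $\zeta n/2$ players.

List the required edges to each reservoir copy by copy, and assign them to its members cyclically. One copy needs at most $ND\le J^2$ edges. So a reservoir player has at most one neighbor in each copy, which gives (A1). In total she has at most $J^2/C_0+1$ neighbors outside her clique.

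Put $U=\lfloor J^2/2\rfloor+1$. Because $q^*<1/2<q_u$, the following holds for large $C_0$:

$$\text{if at most }U\text{ members of }V_s\text{ play }\bar s,\text{ then all members of }V_s\text{ intend }s.\tag{9}$$

Since $R\le U$, this gives (A3) with no designated cell. From now on the graph is fixed and $\eta\to0$.

*Stochastically stable states are quiescent.* Let $\pi_k$ be the stationary probability that exactly $k$ members of $V_s$ play $\bar s$. This number changes by at most one per step. By balance and (9),

$$\pi_{k+1}\le2n\eta\,\pi_k\quad(k<U),\qquad\pi_{k+1}\le(n/\eta)\,\pi_k\quad(\text{all }k).$$

For $1\le k\le J^2$ it follows that $\pi_k=O(\eta^{\min\{k,\,2U-k\}})=O(\eta)$. Hence the reservoirs are intact in every stochastically stable state.

By Lemma 2 and (9), quiescent states are absorbing when $\eta=0$. One of them can be reached without mistakes from every state with intact reservoirs. The other states with intact reservoirs are therefore transient when $\eta=0$. The limit of $\pi_\eta$ is stationary for that chain, so it is supported on quiescent states.

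*The value of the record.* Observe the process only at its visits to quiescent states. The resulting chain has as its stationary distribution $\pi_\eta$ conditioned on quiescence. Its steps are rounds, except that a round which is cut off continues until it returns. That event has probability at most $K\varepsilon^H$, and $H\ge e+2M$ for every exponent $e$.

Label this chain by the bits of any one copy. By Lemma 3 it implements the program, with a constant $K$ that does not depend on $\eta$. By Lemma 1, the probability that $z_m\ne F$ in that copy tends to zero.

Thus, in every stochastically stable state, all copies of the cell $z_m$ play $F$. They contain at least $(1-\zeta/2)^2n\ge(1-\zeta)n$ players. Appendix B completes the proof. ∎

### B. Proof of Proposition 1

Exchanging the two actions turns the rule $k_A\ge qD$ into the rule $k_A>(1-q)D$. If $q\le1/2$, the second condition implies the first. When this holds for all players, monotone coupling gives $\pi_\eta(x_i=1)\ge1/2$ for every $i$.

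By Harris's theorem [21], increasing events are positively correlated under the stationary distribution of an irreducible monotone continuous-time chain on $\{0,1\}^n$ that changes one coordinate at a time. Passing to Poisson clocks does not change $\pi_\eta$. Hence all-$A$ has stationary probability at least $2^{-n}$ for every $\eta$.

If all thresholds exceed $1/2$, the implication between the two rules is reversed, and the same argument applies to all-$B$. ∎

## VIII. Conclusion

With a binding trust limit, identical players on a regular undirected graph can evaluate any quantified Boolean formula by deciding which alternative dominates. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time method approximates the probability of domination on all regular graphs with a fixed additive error below $1/2$. Any guarantee for the mean-field estimates of [1], or for an efficient refinement of them, must then use further structure, such as the randomness of the network. The same obstacle applies to estimating the time to consensus. Under uniform mistakes and thresholds on opposite sides of $1/2$, a small trustworthy minority already makes long-run selection PSPACE-complete.

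Several questions remain. Do the theorems hold for bounded degree? Does Theorem 1 extend to trust limits that never bind? And which mistake models other than logit choice make stochastic stability tractable in heterogeneous populations?

## References

[1] V. Leon, S. R. Etesami, and R. Nagi, "Limited-trust in diffusion of competing alternatives over social networks," arXiv:2206.06318, 2022.

[2] T. Murray, J. Garg, and R. Nagi, "Limited-trust equilibria," *European J. Oper. Res.*, vol. 289, 2021.

[3] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Appl. Math.*, vol. 12, 1985.

[4] M. Kandori, G. J. Mailath, and R. Rob, "Learning, mutation, and long run equilibria in games," *Econometrica*, vol. 61, 1993.

[5] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[6] G. Ellison, "Learning, local interaction, and coordination," *Econometrica*, vol. 61, 1993.

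[7] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, 1993.

[8] M. Pęski, "Generalized risk-dominance and asymmetric dynamics," *J. Econ. Theory*, vol. 145, 2010.

[9] J.-C. Picard and H. D. Ratliff, "Minimum cuts and related problems," *Networks*, vol. 5, 1975.

[10] A. Montanari and A. Saberi, "The spread of innovations in social networks," *Proc. Natl. Acad. Sci.*, vol. 107, 2010.

[11] G. E. Kreindler and H. P. Young, "Rapid innovation diffusion in social networks," *Proc. Natl. Acad. Sci.*, vol. 111, 2014.

[12] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[13] A. Deligkas, E. Eiben, G. Gutin, P. R. Neary, and A. Yeo, "Some coordination problems are harder than others," arXiv:2311.03195, 2023.

[14] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini, "Convergence of opinion diffusion is PSPACE-complete," in *Proc. AAAI*, 2020; arXiv:1912.09864.

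[15] E. Goles, P. Montealegre, V. Salo, and I. Törmä, "PSPACE-completeness of majority automata networks," *Theoret. Comput. Sci.*, vol. 609, 2016.

[16] R. Ibsen-Jensen, K. Chatterjee, and M. A. Nowak, "Computational complexity of ecological and evolutionary spatial dynamics," *Proc. Natl. Acad. Sci.*, vol. 112, 2015.

[17] M. Granovetter, "Threshold models of collective behavior," *Amer. J. Sociol.*, vol. 83, 1978.

[18] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984, ch. 6.

[19] J. Bergin and B. L. Lipman, "Evolution with state-dependent mutations," *Econometrica*, vol. 64, 1996.

[20] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[21] T. E. Harris, "A correlation inequality for Markov processes in partially ordered state spaces," *Ann. Probab.*, vol. 5, 1977.

[22] A. Borodin, S. Cook, and N. Pippenger, "Parallel computation for well-endowed rings and space-bounded probabilistic machines," *Inform. Control*, vol. 58, 1983.

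## Appendix A. Completing the Regular Graph

After step 3 of Section VI-B, every core player has degree $D$. A member of $V_s$ has degree at most $\nu_s+3W\le D-2$. Since $D$ is even, the total number of missing edge ends is even. If it is odd in each reservoir, add one new edge between the reservoirs.

Now work inside one reservoir, which has $\Theta(D^3)$ members. Call a player *deficient* if her degree is below $D$. As long as two deficient players are nonadjacent, join them.

Suppose that deficient players remain and are pairwise adjacent. There are then at most $D$ of them. Every other member is incident to an edge added at this stage, so there are more than $2D(D+1)$ such edges. Choose distinct deficient players $u$ and $v$. If there is only one, take $u=v$; by parity she lacks at least two edges.

At most $2D(D+1)$ edges meet the closed neighborhoods of $u$ and $v$, so some added edge $xy$ avoids them. Replace it by $ux$ and $vy$. The graph stays simple, and the number of missing ends falls by two. Repeating these operations completes the graph in polynomial time.

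## Appendix B. Membership in PSPACE

Determinants of matrices over the integers, or over the integer polynomials in one variable, can be computed in space polylogarithmic in the input length [22]. They can therefore be computed in space polynomial in $n$ for matrices of order at most $2^n$ whose entries are computable in polynomial time.

For Theorem 1, make both consensus states absorbing. Then make absorbing every state from which all-$A$ is unreachable, a condition decidable in polynomial space. By the forest formula for absorption probabilities [18], the probability of domination is a ratio of two sums of products. Each product has at most $2^n$ factors, all of them off-diagonal transition probabilities. Rounding these probabilities to relative precision $2^{-n-10}$ changes the ratio by less than $0.01$ and requires polynomially many bits. The absorption probability of the rounded chain is a ratio of determinants, by Cramer's rule.

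For Theorem 2, let $P_\eta$ be the transition matrix. Then $\pi_\eta(x)$ is proportional to the principal minor of $n(I-P_\eta)$ obtained by deleting $x$. This minor is an integer polynomial in $\eta$. A state is stochastically stable exactly when its minor has the least order of vanishing at $\eta=0$. These orders can be computed and compared, one state at a time, in polynomial space.
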